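# How Many Agents Must Talk? A Tight Information-Cost Bound for Deterministic Policies of Transition-Independent Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider teams of agents with independent stochastic dynamics and a joint reach-avoid objective, in which a communication policy lets only some agents talk at each step. Policies for such teams are synthesized by minimizing an entropy cost $D$, a form of total correlation. Existing guarantees do not say how many more agents would have to talk to make a policy of positive cost executable. We answer this question for deterministic positional action policies. The cost $D$ alone does not bound this number, but it does once a dual cost $D^*$ is added. We allow a scheduler with memory to make $m$ additional contacts with agents over the whole execution, polling their local histories in $r$ rounds per step. It can then reproduce the centralized execution except with probability

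$$O\!\left(\frac{D+D^*}{\min\{\log m,\ r\}}\right).$$

The constant does not depend on the team size, the horizon, the state spaces or the transition probabilities. We prove a matching worst-case lower bound for all values of the cost, $m$ and $r$. For finite horizons, the scheduler runs in polynomial time given oracles for the policy and for the agents' local action predictors.

## 1 Introduction

A joint policy for a cooperative multi-agent system is easiest to design as if every agent could see the whole state. Such a policy cannot be executed as written when the channel admits only a few agents at a time. Soudijani and Dimitrova [2025] therefore pair the *action policy* with a *communication policy*, which uses public information to select $K$ agents at each step. They synthesize the pair by minimizing a cost $D$ that measures the dependencies left uncovered by the selected agents.

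The restriction counts agents, whereas the cost counts bits. The two agree at zero, since $D=0$ means that no dependency is left uncovered. For positive cost, the available loss bound has the form $\sqrt{1-e^{-D}}$, with $D$ in nats. It quickly approaches one, and it says nothing about the benefit of additional capacity. Can a policy that costs ten bits be rescued by letting a bounded number of further agents talk, or might it need most of the team?

In this paper we determine the worst-case exchange rate between information cost and communicating agents. We assume independent transitions and a deterministic positional action policy. The additional communication goes through a scheduler with memory. Agents can request instructions from it, and it can poll their local histories in several rounds per step. Each request or poll is one *contact*.

The cost $D$ measures how much each agent needs to hear. We introduce a dual cost $D^*$, which measures how much each agent needs to be heard. Our results are the following.

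1. With $2^{O(1+(D+D^*)/\varepsilon)}$ contacts **in the entire execution**, and $O(1+(D+D^*)/\varepsilon)$ polling rounds per step, the team follows the centralized policy at every step with probability at least $1-\varepsilon$ (Theorem 1). The size of the team and the horizon, which may be infinite, matter only through the cost.
2. For finite horizons, the scheduler needs only polynomial time and oracle access to the action policy and to local predictors (Theorem 2). It never builds the joint state space.
3. The loss bound is optimal up to a constant factor in the cost, the contacts and the rounds simultaneously (Theorem 3). Neither $D$ nor $D^*$ can be omitted, and the mutual-information analogue for randomized policies is false (Proposition 2).

The main obstacle is that the cost is measured under centralized execution, where the agents' states are correlated, and that small risks of error accumulate over time. We work instead under the law of the scheduled execution, where local histories are independent given the scheduler's transcript. We track one potential, which measures the boundary of the event that no mistake has occurred. The information cost pays for every increase of this potential, while the scheduler's polls and mistakes consume it.

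**Related work.** Transition-independent decentralized MDPs were studied by Becker et al. [2004]. Roth et al. [2007] execute a factored centralized policy by letting agents query their teammates, and Wu et al. [2011] decide online when to communicate. Dobbe et al. [2017] use rate-distortion theory to study local imitation of a centralized policy.

The closest works on multi-agent systems are Karabag et al. [2022], who relate total correlation to performance under loss of communication, and Soudijani and Dimitrova [2025], who make this cost relative to a communication policy. Both execute policies by imaginary play. Neither bounds the number of additional agents needed to recover performance, and our proofs do not use their loss bounds. Our cost $D^*$ is a stepwise analogue of the dual total correlation of Han [1978].

The closest mathematical results concern influences of variables [Kahn et al., 1988; Bourgain et al., 1992; Talagrand, 1994; Friedgut, 1998]. Hatami [2009] showed that a Boolean function on a product space with total influence $B$ is $\varepsilon$-close to a decision tree of depth $e^{O(B/\varepsilon^2)}$. Keller [2011] extended this to entropy influences. We take from Hatami the idea of querying influential variables, and from Bourgain et al. and Keller the shifting and binary expansion used in Lemma 3. These results concern a single decision on independent inputs. Theorem 1 handles an unbounded sequence of decisions by many agents, with feedback and public signals. For a single decision on a finite product space, it improves the exponent to $B/\varepsilon$ and also bounds the number of rounds (Corollary 1).

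## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and $\bar i=[N]\setminus\{i\}$. For a tuple $x$ and a set $b\subseteq[N]$, the restriction of $x$ to $b$ is $x^b$. Logarithms and the entropy $H$ are in base 2.

### Multi-Agent Markov Decision Processes

**Definition 1.** A *transition-independent team* consists of $N$ finite MDPs $(\mathcal S^i,\mathcal A^i,P^i,s^i_{init})$. Each state space is a product $\mathcal S^i=\mathcal O^i\times\mathcal L^i$ of a *public* and a *local* part. The joint spaces are $\mathcal S=\prod_i\mathcal S^i$, $\mathcal A=\prod_i\mathcal A^i$ and $\mathcal O=\prod_i\mathcal O^i$. The joint transition function is
$$P(s,a)(u)=\prod_i P^i(s^i,a^i)(u^i).$$

We assume that all actions are enabled; a disabled action can be treated as a copy of an enabled one. The team acts at steps $0\le t<T$, where $T\in\mathbb N\cup\{\infty\}$. Its state at step $t$ is $S_t=(O_t,L_t)$.

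Unless stated otherwise, an *action policy* is a deterministic positional map $\pi_{act}:\mathcal S\to\mathcal A$. A *communication policy* $\pi_{comm}$ maps each $o\in\mathcal O$ to a distribution over coalitions of at most $K$ agents.

The *centralized law* $\mathbb P$ is the law of the process with $A_t=\pi_{act}(S_t)$. It also includes coalitions $C_t\sim\pi_{comm}(O_t)$, drawn with fresh randomness.

A *reach-avoid objective* asks the team to reach a set of target states without first visiting a set of avoid states. Its probability under $\mathbb P$ is $v(\pi_{act})$. We do not stop the process when one of these sets is reached, and costs are counted at all steps $t<T$. Stopping can be modelled by a halting action, which is charged like any other action.

### Two Variance Inequalities

For a function $f$ of independent variables $X^1,\dots,X^N$, the inequality of Efron and Stein [1981] states that
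$$\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid X^{\bar i}).$$

For $g:\{0,1\}^n\to\mathbb R$ under the uniform measure, let $\partial_jg(x)=g(x)-g(x\oplus e_j)$. Talagrand [1994, Theorem 1.5] proved that, for an absolute constant $\kappa_0$,

$$\operatorname{Var}g\le\kappa_0\sum_{j}\frac{\|\partial_jg\|_2^2}{1+\ln(\|\partial_jg\|_2/\|\partial_jg\|_1)}.\tag{1}$$

Terms with $\partial_jg=0$ are omitted.

## 3 Problem Formulation

Policies with the same total correlation can need very different numbers of communicating agents.

**Example 1.** Each of $n$ scouts observes a private fair bit, and a robot must then turn left or right. Under one policy, the robot copies the bit of the first scout. Under another, it uses the parity of all bits. Both policies have a total correlation of one bit. The first needs a conversation between two agents, while the second depends on every scout.

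### Execution with Additional Contacts

We keep the communication provided by $\pi_{comm}$ and count what is used beyond it.

**Definition 2.** An *$r$-round protocol* is run by the agents and a scheduler, all of whom may use memory and shared randomness. Step $t$ has four phases.

1. The public state $O_t$ and the coalition $C_t\sim\pi_{comm}(O_t)$ are announced. The members of $C_t$ report to the scheduler.
2. Each other agent may send a *request*, which includes a report.
3. In each of $r$ rounds, the scheduler *polls* a set of agents, chosen from what it has heard so far. These agents report.
4. The scheduler may send messages to the agents that reported in this step. Each agent then acts.

An agent knows only its own history, the announcements, the shared randomness and the messages it has received. A report may contain any of this information. Each request, and each poll of one agent, is one *contact*.

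The scheduler may be a base station or may be hosted by an agent. In the latter case, an execution with at most $m$ contacts involves at most $K+1+m$ agents at any step.

Let $v_{m,r}$ be the supremum, over $r$-round protocols, of the probability that the objective holds **and** the whole execution uses at most $m$ contacts. Exceeding the budget thus counts as failure.

**Problem 1.** Find an information cost of $(\pi_{comm},\pi_{act})$ that bounds the loss $v(\pi_{act})-v_{m,r}$ uniformly over all teams and horizons. Determine the worst-case loss as a function of the cost, $m$ and $r$.

## 4 Protocol Synthesis

We first define the cost and state the main bound. We then construct the protocol that attains it.

### 4.1 Cost Functions for Listening and for Being Heard

For $b\subseteq[N]$ and a joint state $s=(o,l)$ of positive probability at step $t$, define the *surprise*

$$\sigma_t^b(s)=-\log\mathbb P\big(A_t^b=\pi_{act}(s)^b\ \big|\ O_t=o,\ L_t^b=l^b\big).$$

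It measures how poorly the agents in $b$ can predict their own prescribed actions. Set

$$D_t=\mathbb E_{\mathbb P}\Big[\sigma_t^{C_t}(S_t)+\sum_{i\notin C_t}\sigma_t^{\{i\}}(S_t)\Big],\qquad D_t^*=\mathbb E_{\mathbb P}\Big[\sum_{i\notin C_t}\sigma_t^{\bar i}(S_t)\Big],$$

and let $D=\sum_{t<T}D_t$ and $D^*=\sum_{t<T}D^*_t$. Both are weighted sums of conditional entropies.

For deterministic action policies, $D$ agrees step by step with the cost of Soudijani and Dimitrova. Their expression also contains transition entropies. These cancel, because each agent is counted exactly once, either in the coalition or alone.

The dual cost $D^*$ charges each agent outside the coalition for the uncertainty that its absence causes in everyone else's actions. In Example 1 it is $1$ for the first policy and $n$ for the second.

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. Consider a transition-independent team, a horizon $T\le\infty$, a communication policy $\pi_{comm}$ and a deterministic positional action policy $\pi_{act}$. For all integers $m\ge2$ and $r\ge1$, there is an $r$-round protocol such that, with probability at least*

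$$1-\kappa\,\frac{D+D^*}{\min\{\log m,\ r\}},$$

*the team plays $\pi_{act}(S_t)$ at every step and uses at most $m$ contacts in total. Consequently, for every reach-avoid objective,*

$$v(\pi_{act})-v_{m,r}\le\kappa\,\frac{D+D^*}{\min\{\log m,\ r\}}.$$

The proof is in Appendix A. The theorem gives a meaning to the weight in a regularized objective $v(\pi_{act})-\lambda(D+D^*)$. For $\lambda=\kappa/\min\{\log m,r\}$, this expression is a guaranteed success probability with $m$ contacts and $r$ rounds.

Conversely, if a small enlargement of the coalitions covers all dependencies, then the combined cost is small.

**Proposition 1.** *Suppose that $\pi_{comm}$ deterministically selects $c(o)$, and that every agent has at most $a$ actions. Suppose that $\pi_{act}$ has cost $D=0$ relative to coalitions $c'(o)\supseteq c(o)$, and that $\sum_t|c'(O_t)\setminus c(O_t)|\le m$ holds $\mathbb P$-almost surely. Then, relative to $\pi_{comm}$,*
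$$D+D^*\le2m(K+m)\log a.$$

Taking $m=0$ shows that deterministic pairs of cost zero remain at cost zero when $D^*$ is added.

### 4.2 Construction of the Protocol

Put $\ell=\lceil\frac12\log m\rceil$ and $\delta=2^{-\ell}$. We write $\mathbb Q$ for the law of the execution under the protocol.

#### Local Rules

Each agent has a *predictor* $q_t^i(\cdot\mid o,l^i)$, which is a distribution over its actions. Define the log-loss

$$\tilde D_t=\mathbb E_{\mathbb P}\sum_{i\notin C_t}-\log q_t^i(A_t^i\mid O_t,L_t^i),\qquad\tilde D=\sum_{t<T}\tilde D_t.$$

For Theorem 1 we take $q_t^i$ to be the conditional law of $A^i_t$ under $\mathbb P$, defined arbitrarily on null events. Then $\tilde D\le D$.

An agent $i\notin C_t$ checks whether its predictor gives some action probability at least $1-\delta$. If so, it plays this *default* action, with ties broken in a fixed way. Otherwise it sends a request.

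Let $R_t$ consist of $C_t$ and the requesting agents. In phases 1 and 2 these agents report only their current states. In phase 4 they play what the scheduler tells them. A polled agent reports its history $W_t^i=(S_0^i,\dots,S_t^i)$.

#### The Scheduler

The scheduler's *transcript* records the announcements, the requests, the reports and its own past choices. Let $Z_{t,k}$ be the transcript after $k$ polling rounds of step $t$, and let $W_t=(W_t^1,\dots,W_t^N)$.

**Lemma 1.** *Under these local rules, the histories $W_t^1,\dots,W_t^N$ are independent given $Z_{t,k}$. This holds for every rule by which the scheduler makes its choices from the transcript.*

Let $G_t$ be the event that the team played $\pi_{act}(S_u)$ at all steps $u<t$. Define the *label*

$$\Lambda_t=\begin{cases}\pi_{act}(S_t)^{R_t}&\text{on }G_t,\\ \bot&\text{otherwise.}\end{cases}$$

Given the transcript, $\Lambda_t$ is a function of $W_t$. The *influence* $I_i$ of agent $i$ is the probability, given the transcript, that $\Lambda_t$ changes when $W_t^i$ is independently resampled from its conditional law.

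For $k=0,\dots,r-1$, the scheduler uses $Z_{t,k}$ as follows.

1. It records a guess $\hat y_k\in\mathcal A^{R_t}$ such that $\mathbb Q(\Lambda_t=y\mid Z_{t,k})\le2/3$ for every other $y\in\mathcal A^{R_t}$. A most likely value always qualifies.
2. It polls a set $J_k$ with $\{i:I_i>\delta\}\subseteq J_k\subseteq\{i:I_i\ge\delta/2\}$.

Finally, it draws $\rho$ uniformly from $\{0,\dots,r-1\}$ and instructs $R_t$ to play $\hat y_\rho$.

Choices that satisfy conditions 1 and 2 are called *admissible*. The slack in these conditions lets the scheduler find them by sampling.

**Theorem 2.** *In the setting of Theorem 1, let $T$ be finite and $\eta\in(0,1)$. Suppose that the local MDPs are given, together with oracles for $\pi_{act}$ and for arbitrary predictors $q^i_t$. Then the scheduler can be implemented with*
$$\mathrm{poly}\big(N,\ T,\ \max_i|\mathcal S^i|,\ m,\ r,\ \log(1/\eta)\big)$$
*arithmetic operations, random draws and oracle calls. The probability of deviating from $\pi_{act}$ or exceeding $m$ contacts is at most $\kappa(\tilde D+D^*)/\min\{\log m,r\}+\eta$.*

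The proof is in Appendix B. For a single decision, the construction gives the following statement about decision trees.

**Corollary 1.** *Let $f$ be a function of finitely many independent, finitely valued variables $X^i$, and let $B=\sum_iH(f\mid X^{\bar i})$. For every $\varepsilon>0$, some decision tree computes $f$ with error at most $\varepsilon$, using $2^{O(1+B/\varepsilon)}$ queries in $O(1+B/\varepsilon)$ parallel rounds.*

## 5 Evaluation on Worst-Case Scenarios

We now show that Theorem 1 cannot be improved beyond its constant. The lower bounds apply to all protocols of Definition 2, including those that make no attempt to imitate $\pi_{act}$.

**Theorem 3.** *For all $\gamma>0$ and integers $m\ge2$, $r\ge1$ and $K\ge0$, there is an instance of the setting of Theorem 1 with $T=2$, $v(\pi_{act})=1$ and $D+D^*\le\gamma$, such that*

$$1-v_{m,r}\ge\frac14\min\Big\{1,\ \frac{\gamma}{19\min\{\log m,\ r\}}\Big\}.$$

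Theorems 1 and 3 solve Problem 1. The worst-case loss at cost at most $\gamma$ is

$$\Theta\Big(\min\Big\{1,\ \frac{\gamma}{\min\{\log m,\ r\}}\Big\}\Big).$$

**Proposition 2.** *For all $m\ge2$ and $r\ge1$, each of the following is compatible with a loss bounded below by a positive absolute constant:*

*(a) $\pi_{act}$ is deterministic and $D\le1$;*

*(b) $\pi_{act}$ is deterministic and $D^*\le1$;*

*(c) $\pi_{act}$ is randomized, and the total correlation and $\sum_{t,i}I(A_t^{\bar i};L_t^i\mid O_t,L_t^{\bar i})$ are both bounded by an absolute constant.*

We outline the four scenarios behind these statements. The full proofs are in Appendix C.

### Scenario #1 with Groups of Scouts

Scouts holding private bits form $2^w$ groups of size $w$. A robot must decide whether some group holds only ones. This is the tribes function of Ben-Or and Linial [1985].

**Result.** Here $D\le1$ and $D^*\le2w$, but a small error requires $\Omega(2^w)$ contacts.

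### Scenario #2 with a Chain of Referrals

Scouts are arranged in layers, and each privately points to a scout in the next layer. The robot needs the bit at the end of the chain. This is a pointer-chasing problem [Nisan and Wigderson, 1993].

**Result.** A chain of cost $O(r)$ defeats every $r$-round protocol once the layers are large enough relative to $m$. Adaptive polling is therefore necessary.

### Scenario #3 with Many Listeners

One scout holds a bit that $2m+1$ robots must copy.

**Result.** Here $D^*=1$, but $v_{m,r}\le1/2$.

### Scenario #4 with a Randomized Decision

The robot follows the majority of many scouts, with a probability that varies smoothly with the margin.

**Result.** The mutual-information costs stay bounded as the team grows. The policy has a constant advantage over guessing, which no fixed number of contacts can retain.

## 6 Discussions and Future Work

**Limitations and Extensions.** Our execution model is stronger than imaginary play. The scheduler has memory, polls adaptively and receives local histories. Scenario #2 shows that adaptivity is needed. We do not know whether polls that return only current states would suffice. We count agents and do not limit the length of a report. The guarantee is independent of team size and horizon only for a given cost, and the cost itself can grow with both.

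**Synthesis of the Action Policy.** Our results turn an action policy into a protocol with a guarantee. They do not show how to maximize $v(\pi_{act})-\lambda(D+D^*)$ efficiently. Scenario #4 shows that the guarantee is lost if this problem is relaxed to randomized policies with mutual-information penalties.

**Structured Teams.** The exponential number of contacts is a worst case. It would be useful to identify navigation problems in which a number polynomial in the cost is enough.

## A Proofs from Section 4

### A.1 Basic Properties of the Execution

**Proof of Lemma 1.** Fix a transcript $z$ of positive probability. The action of agent $i$ at a step $u<t$ is determined by $z$ and $S_u^i$. Indeed, it is either an instruction recorded in $z$, or a default computed from $u$, $O_u$ and $L_u^i$. Whether the agent sends a request is determined in the same way. Hence

$$\mathbb Q(W_t=w,\ Z_{t,k}=z)=\alpha(z)\prod_i\alpha_i(w^i,z).\tag{2}$$

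Here $\alpha(z)$ collects the probabilities of the coalitions and of the scheduler's choices. The factor $\alpha_i$ is the product of agent $i$'s transition probabilities along $w^i$, multiplied by an indicator. The indicator requires $w^i$ to agree with the public states, reports, requests and silences that $z$ records for agent $i$. Conditional independence follows from (2). ∎

The next lemma transfers costs from $\mathbb P$ to $\mathbb Q$. Let $G_T$ be the event that no mistake ever occurs.

**Lemma 2.** *For every nonnegative function $F$ of $(S_t,C_t)$, we have $\mathbb E_{\mathbb Q}[\mathbf 1_{G_t}F]\le\mathbb E_{\mathbb P}F$. For every event $E$ of state sequences, $\mathbb Q(E\cap G_T)\le\mathbb P(E)$.*

**Proof.** Let $h_t=(s_0,c_0,\dots,s_t,c_t)$. We show by induction that $\mathbb Q(h_t,G_t)\le\mathbb P(h_t)$. Equality holds for $t=0$. On $G_{t+1}$ the action at step $t$ is $\pi_{act}(s_t)$, so

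$$\mathbb Q(h_{t+1},G_{t+1})=\mathbb Q(h_t,G_{t+1})\,P(s_t,\pi_{act}(s_t))(s_{t+1})\,\pi_{comm}(o_{t+1})(c_{t+1}).$$

Since $G_{t+1}\subseteq G_t$, the induction step follows. Summing over histories proves the first claim, and the second for cylinder events. The monotone class theorem extends the second claim to all events. ∎

### A.2 A Truncated Entropy Function

For $p\in[0,1]$, let

$$\theta_k(p)=\min\{p,\ 1-p,\ 2^{-k}\},\qquad\varphi(p)=\sum_{k=1}^{\ell}\theta_k(p).$$

The function $\varphi$ is concave and $\ell$-Lipschitz, and it vanishes at $0$ and $1$. Moreover,

$$p(1-p)\le\theta_1(p)\le\varphi(p),\qquad\theta_1(p)\le2p(1-p).$$

The following lemma is a truncated form of Keller's [2011] influence inequality. We need the truncation because our argument uses the Lipschitz property of $\varphi$.

**Lemma 3.** *Let $B$ be an event in a finite product probability space with measure $\mu$, and let $p_i=\mu(B\mid X^{\bar i})$. Let $J$ be a set of coordinates such that $\mathbb E\theta_1(p_i)\le2^{-\ell}$ for all $i\notin J$. Then, with $\kappa_1=12\kappa_0+1$,*

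$$\mu(B)(1-\mu(B))\le\kappa_1\Big(\sum_{i\in J}\mathbb E\varphi(p_i)+\frac1\ell\sum_i\mathbb E\varphi(p_i)\Big).$$

**Proof.** Represent each factor by a partition of $[0,1]$ into intervals, so that $B$ is a finite union of boxes.

*Shifting.* To shift $B$ in direction $j$, replace each fibre in that direction by an initial interval of the same length. This preserves $\mu(B)$ and $p_j$. It also preserves downward closure in every other direction. We claim that it does not increase any $\mathbb E\theta_k(p_i)$ with $i\ne j$.

Fix all coordinates except $i$ and $j$. Let $b(x_i)$ be the length of the fibre in direction $j$, and let $\tilde p_i$ be the function $p_i$ after shifting. For every set $F$ of values of $x_j$ of measure $u$,

$$\int_Fp_i\le\int_0^1\min\{u,b(x_i)\}\,dx_i=\int_0^u\tilde p_i.$$

Taking $F=\{p_i>a\}$ gives $\int(p_i-a)_+\le\int(\tilde p_i-a)_+$ for every $a$. The two functions also have the same mean. Each $\theta_k$ is an affine function minus a nonnegative combination of functions $(p-a)_+$, so the claim follows.

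After shifting in all directions, we may assume that each fibre in direction $i$ is $[0,p_i)$.

*Late digits.* Let $f=\mathbf 1_B$, and let $g$ be its conditional expectation given the first $\ell$ binary digits of all coordinates. Apply the Efron–Stein inequality conditionally on these digits.

On a fibre, $f$ is nonconstant on at most one dyadic interval of length $2^{-\ell}$. If a fraction $\alpha$ of this interval lies in $B$, the fibre contributes $2^{-\ell}\alpha(1-\alpha)\le\theta_\ell(p_i)$. Therefore

$$\operatorname{Var}f-\operatorname{Var}g\le\sum_i\mathbb E\theta_\ell(p_i)\le\frac1\ell\sum_i\mathbb E\varphi(p_i).\tag{3}$$

*Early digits.* Flipping digit $k$ of $x_i$ is a measure-preserving involution that moves $x_i$ by $2^{-k}$. It thus changes $f$ with probability at most $\eta_{ik}:=2\,\mathbb E\theta_k(p_i)$. Since $0\le g\le1$,

$$\|\partial_{ik}g\|_2^2\le\|\partial_{ik}g\|_1\le\eta_{ik}.$$

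So the term of digit $(i,k)$ in (1) is at most $\eta_{ik}$. For $i\notin J$ we also have $\eta_{ik}\le2^{1-\ell}$, and we distinguish two cases.

- If $\|\partial_{ik}g\|_2^2\le\eta_{ik}^{3/2}$, the term is at most $2^{(1-\ell)/2}\eta_{ik}\le2\eta_{ik}/\ell$.
- Otherwise $\|\partial_{ik}g\|_2/\|\partial_{ik}g\|_1\ge\eta_{ik}^{-1/4}$. The denominator is then at least $1+(\ell-1)(\ln2)/4\ge\ell/6$.

In both cases the term is at most $6\eta_{ik}/\ell$. Finally, $\sum_k\eta_{ik}=2\,\mathbb E\varphi(p_i)$. Adding (1) and (3) proves the lemma. ∎

The second property of $\varphi$ is that splitting a mass costs at most a constant times the entropy of the split.

**Lemma 4.** *If $p_1,\dots,p_n\ge0$ have sum $g\le1$, then*

$$\sum_j\varphi(p_j)\le\varphi(g)+8\sum_jp_j\log\frac g{p_j}.$$

**Proof.** First let $g=a+b$ with $0<a\le b$. If $2^{-k}\ge g$, then $\theta_k$ is linear on $[0,g]$, so $\theta_k(a)+\theta_k(b)=\theta_k(g)$. For every $k$, the function $\theta_k$ is 1-Lipschitz with values in $[0,2^{-k}]$, so

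$$\theta_k(a)+\theta_k(b)-\theta_k(g)\le2\min\{a,2^{-k}\}.$$

At most $\log(g/a)+1$ indices satisfy $a\le2^{-k}<g$. The powers $2^{-k}$ smaller than $a$ sum to at most $2a$. Since $\log(g/a)\ge1$,

$$\varphi(a)+\varphi(b)-\varphi(g)\le2a\big(\log(g/a)+3\big)\le8a\log(g/a).$$

Hence $\varphi(p)+8p\log p$ is superadditive on $[0,1]$. The lemma follows by induction on $n$. ∎

### A.3 Proof of Theorem 1

We prove the bound for arbitrary predictors, with $\tilde D$ in place of $D$. The choices $\hat y_k$ and $J_k$ may be any admissible deterministic functions of the transcript. We may assume that $\tilde D+D^*$ is finite. Unmarked expectations refer to $\mathbb Q$.

**The potential.** Step $t$ has *moments* $0,1,\dots,r$ and a final moment $+$, at which the transcript $Z_{t,+}$ also contains $\rho$. For a moment $k$, let $\mathcal F^i_{t,k}$ be the finite $\sigma$-algebra generated by $Z_{t,k}$ and $W_t^{\bar i}$. For an event $E$, define

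$$\Phi^i_{t,k}(E)=\mathbb E\,\varphi\big(\mathbb Q(E\mid\mathcal F^i_{t,k})\big),\qquad\Phi_{t,k}(E)=\sum_i\Phi^i_{t,k}(E).$$

For each $i$, these $\sigma$-algebras increase from moment to moment and from step to step. By Jensen's inequality, the potential of a fixed event never increases.

Put $U_0=0$ and $U_{t+1}=\Phi_{t,+}(G_{t+1})$. Since $G_0$ is the sure event, $\Phi_{t,0}(G_t)\le U_t$ holds for all $t$.

We now fix a step $t$ and drop it from the subscripts of $\Phi$ and $\mathcal F$. Let $d_i=\mathbb E_{\mathbb P}[\mathbf 1_{i\notin C_t}\,\sigma_t^{\bar i}(S_t)]$, so that $\sum_id_i=D_t^*$.

**Claim.** *Let $k$ be a moment and $E\subseteq G_t$. Let $X$ be a variable determined by $\mathcal F^i_k$ and $\pi_{act}(S_t)^{\bar i}$. Then*

$$\sum_x\Phi^i_k(E\cap\{X=x\})\le\Phi^i_k(E)+8d_i.\tag{4}$$

To prove the claim, apply Lemma 4 on each atom $F$ of $\mathcal F^i_k$. The increase on that atom is at most $8\,\mathbb Q(E\mid F)\,H(X\mid E\cap F)$.

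If $i\in C_t$ on $F$, then $F$ determines $S_t$, and this entropy is zero. Otherwise it is at most the entropy of $\pi_{act}(S_t)^{\bar i}$ given $E\cap F$. The atom fixes $O_t$ and $L_t^{\bar i}$, and hence the distribution that defines $\sigma_t^{\bar i}$. Entropy is at most cross-entropy, so

$$H(X\mid E\cap F)\le\mathbb E[\sigma_t^{\bar i}(S_t)\mid E\cap F].$$

Averaging over atoms bounds the increase by $8\,\mathbb E[\mathbf 1_{G_t}\mathbf 1_{i\notin C_t}\sigma_t^{\bar i}(S_t)]$. By Lemma 2, this is at most $8d_i$, which proves the claim.

**Splitting by the prescribed actions.** Let $y$ range over all partial joint actions, and put $B_y=\{\Lambda_t=y\}$. These events partition $G_t$. Define

$$p^i_{y,k}=\mathbb Q(B_y\mid\mathcal F^i_k),\qquad\Psi_k=\sum_y\Phi_k(B_y).$$

The variable $\pi_{act}(S_t)^{R_t}$ satisfies the hypothesis of the claim for every $i$. If $i\in R_t$, then $\mathcal F^i_0$ determines $S_t$. If $i\notin R_t$, the variable is a restriction of $\pi_{act}(S_t)^{\bar i}$. Summing (4) over $i$ gives

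$$\Psi_0\le U_t+8D_t^*.\tag{5}$$

**Potential consumed by the scheduler.** For $0\le k<r$, define

$$x_k=\mathbb E\sum_{i\in J_k}\sum_y\varphi(p^i_{y,k}),\qquad n_k=\mathbb E\sum_i\sum_{y\ne\hat y_k}\varphi(p^i_{y,k}).$$

Thus $x_k$ is the potential carried by the polled agents, and $n_k$ is the potential of the labels that were not guessed.

The event $\{i\in J_k\}$ belongs to $\mathcal F_k^i$. On this event, $\mathcal F^i_{k+1}$ determines all of $W_t$. Every $p^i_{y,k+1}$ is then $0$ or $1$ and contributes nothing to $\Psi_{k+1}$. On the complement we apply Jensen's inequality. Hence

$$\Psi_{k+1}\le\Psi_k-x_k.$$

Let $E_k=\{\Lambda_t=\hat y_k\}$ and $G'=E_\rho$. The event $G'$ says that there was no earlier mistake and that the scheduler's instructions are correct. Since $\rho$ is independent of $(Z_{t,r},W_t)$,

$$\Phi_+(G')=\frac1r\sum_{k<r}\Phi_r(E_k).$$

The guess $\hat y_k$ is determined by the transcript from moment $k$ onwards. This gives two bounds on each summand:

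$$\Phi_r(E_k)\le\Psi_r\le\Psi_0-\sum_{j<r}x_j,\qquad\Phi_r(E_k)\le\Phi_k(E_k)=\Psi_k-n_k\le\Psi_0-n_k.$$

Define $\Delta_t=\Psi_0-\Phi_+(G')$. Averaging the two bounds over $k$ yields

$$\sum_{k<r}x_k\le\Delta_t,\qquad\frac1r\sum_{k<r}n_k\le\Delta_t.\tag{6}$$

**Polls and mistakes of the scheduler.** Condition on $Z_{t,k}=z$. By Lemma 1, the histories form a product space.

When $W_t^i$ is resampled, exactly one of the old and the new label equals $y$ with probability $2\,\mathbb E[p^i_{y,k}(1-p^i_{y,k})\mid z]$. If the labels differ, at least one of them is not $\bot$. Therefore, for every $y$,

$$\mathbb E[\theta_1(p^i_{y,k})\mid z]\le I_i\le2\sum_{y'}\mathbb E[\varphi(p^i_{y',k})\mid z].\tag{7}$$

Every polled agent has $I_i\ge\delta/2$. By the right inequality in (7), $\mathbb E|J_k|\le4x_k/\delta$. Together with (6), this gives

$$\mathbb E[\text{number of polls at step }t]\le4\Delta_t/\delta.\tag{8}$$

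Every agent outside $J_k$ has $I_i\le\delta$. By the left inequality in (7), Lemma 3 applies to each $B_y$ with $J=J_k$.

For $y\ne\hat y_k$ we have $\mathbb Q(B_y\mid z)\le2/3$, so the left side of Lemma 3 is at least $\mathbb Q(B_y\mid z)/3$. Summing over these $y$ and averaging over $z$ gives

$$\mathbb Q(G_t\setminus E_k)\le3\kappa_1(x_k+n_k/\ell).$$

Averaging over $k$ and using (6), we obtain

$$\mathbb Q(G_t\setminus G')\le3\kappa_1\Big(\frac1r+\frac1\ell\Big)\Delta_t.\tag{9}$$

**Requests and mistakes of the other agents.** Let $M_i$ be the event that $G_t$ holds, $i\notin R_t$, and the default of agent $i$ differs from $\pi_{act}(S_t)^i$. On $M_i$, the predictor gives the prescribed action probability at most $\delta$. Its log-loss is then at least $\ell$.

If agent $i$ sends a request, its predictor gives every action probability less than $1-\delta$. Its log-loss is then at least $\delta$. By Lemma 2,

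$$\sum_i\mathbb Q(M_i)\le\tilde D_t/\ell,\qquad\mathbb E[\mathbf 1_{G_t}\cdot\text{number of requests at step }t]\le\tilde D_t/\delta.\tag{10}$$

We have $G_{t+1}=G'\setminus\bigcup_jM_j$. To bound $\Phi^i_+(G_{t+1})$, we remove these events in two stages.

First let $X$ indicate that some agent $j\ne i$ outside $R_t$ has a wrong default. This variable is determined by $\mathcal F^i_+$ and $\pi_{act}(S_t)^{\bar i}$. By (4), passing from $G'$ to $G'\cap\{X=0\}$ increases $\Phi^i_+$ by at most $8d_i$.

Then remove $M_i$. Since $\varphi$ is $\ell$-Lipschitz, this increases $\Phi^i_+$ by at most $\ell\,\mathbb Q(M_i)$. Summing over $i$ and using (10) gives

$$U_{t+1}\le\Phi_+(G')+8D_t^*+\tilde D_t.\tag{11}$$

**Summation over time.** By (5) and (11),

$$\Delta_t\le U_t-U_{t+1}+16D_t^*+\tilde D_t.$$

Each $U_t$ is finite and nonnegative, and $U_0=0$. Put $\Gamma=\tilde D+D^*$. Then $\sum_t\Delta_t\le16\Gamma$, also when $T=\infty$. From (9) and (10),

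$$1-\mathbb Q(G_T)\le48\kappa_1\Big(\frac1r+\frac1\ell\Big)\Gamma+\frac\Gamma\ell.$$

By (8) and (10), the number of contacts, multiplied by $\mathbf 1_{G_T}$, has expectation at most $65\Gamma/\delta$. We have $1/\delta\le2\sqrt m$ and $\log m\le2\sqrt m$. Markov's inequality gives

$$\mathbb Q(G_T\text{ and more than }m\text{ contacts})\le\frac{130\,\Gamma}{\sqrt m}\le\frac{260\,\Gamma}{\log m}.$$

Since $\ell\ge\frac12\log m$, the first assertion of Theorem 1 holds with $\kappa=144\kappa_1+262$.

By Lemma 2, the probability that $G_T$ holds and the objective fails is at most $1-v(\pi_{act})$. Subtracting this probability proves the second assertion. ∎

### A.4 Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Fix $t$ and a public state $o$ of positive probability at step $t$. Write $c=c(o)$, $c'=c'(o)$ and $e=|c'\setminus c|\le m$. Given $O_t=o$, the actions of $c'$ are determined by $L_t^{c'}$, and the action of each $j\notin c'$ is determined by $L_t^j$.

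It follows that agents outside $c'$ contribute to neither cost. If $e=0$, the coalition contributes nothing either.

If $e\ge1$, the conditional contribution to $D_t$ is at most $|c'|\log a$. Each of the $e$ added agents contributes at most $|c'|\log a$ to $D_t^*$. The total is at most $2e(K+m)\log a$. Averaging over $o$ and summing over $t$ proves the claim. ∎

**Proof of Corollary 1.** Let one agent with a single action draw each $X^i$ at step 0. A further agent, which forms the coalition, must play $f(X)$ at step 1. Then $D^*=B$, and independence gives

$$D=H(f)=\sum_iI(f;X^i\mid X^1,\dots,X^{i-1})\le\sum_iI(f;X^i\mid X^{\bar i})=B.$$

Apply the protocol with $\log m=r=\max\{1,\lceil2\kappa B/\varepsilon\rceil\}$. No agent sends a request. Stopping after $m$ polls and fixing the scheduler's randomness yields the required tree. ∎

## B Details on Protocol Computation

**Proof of Theorem 2.** By (2), the conditional law of $W_t^i$ is that of a Markov chain on $\mathcal S^i$ with known time-dependent transitions, conditioned on constraints that each concern a single step. It can be sampled in polynomial time by forward filtering and backward sampling.

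Given a sample of $W_t$, the scheduler can reconstruct all past actions from the transcript and the predictors. It can then evaluate $\Lambda_t$ with $t+1$ calls to $\pi_{act}$.

At each moment, the scheduler uses $O(\delta^{-2}\log(2NTr/\eta))$ samples per agent to estimate each influence to within $\delta/4$. It polls the agents whose estimates exceed $3\delta/4$. As its guess it takes the most frequent sampled label other than $\bot$, or an arbitrary element of $\mathcal A^{R_t}$ if there is none. A label of probability above $2/3$ forms a majority of the samples with high probability. By Hoeffding's inequality, these choices are admissible except with probability $\eta/(Tr)$. Since $\delta^{-2}\le4m$, the running time is as claimed.

For the analysis, consider a corrected scheduler that replaces every inadmissible choice by an admissible one. Appendix A.3 applies to it for each fixed value of the sampling randomness. The two schedulers produce the same execution with probability at least $1-\eta$, which proves the bound. ∎

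## C Detailed Description of the Scenarios

### A Common Construction

Let $f$ be a Boolean function of independent uniform variables $X^i$, and let $\lambda\in(0,1]$. We build a team with horizon $T=2$.

- There are $K$ dummy agents, each with one state and one action. They always form the coalition.
- For each variable there is a scout with a single action. At step 0 it draws $X^i$ into its local state, where the value stays.
- At step 0 a robot draws a public coin, which is *on* with probability $\lambda$. At step 1 it chooses an answer in $\{0,1\}$ and stores it.

A state with a stored answer is a target if the coin is off or the answer is $f(X)$. Otherwise it is an avoid state. The action policy answers $f(X)$ at step 1 if the coin is on, and plays $0$ in all other cases. Thus $v(\pi_{act})=1$ and

$$D\le\lambda,\qquad D^*=\lambda\sum_iH(f\mid X^{\bar i}).$$

To bound the success of a protocol, condition on the coin being on and fix all of the protocol's randomness. Contacts at step 0 reveal nothing about $X$. At step 1, whether a scout sends a request is a function of its own value.

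The number of requesting scouts is therefore a sum of independent indicators. Let $\mu$ be its mean. If $\mu\ge8m$, then by Chebyshev's inequality the budget is respected with probability at most $\mu/(\mu-m)^2<1/2$. We may therefore assume that $\mu<8m$.

We also stop the scheduler after $m$ polls, which does not affect executions within budget. If every such protocol answers wrongly with probability at least $1/4$, then $1-v_{m,r}\ge\lambda/4$.

When the variables are bits, a scout that ever sends a request does so with probability at least $1/2$. There are fewer than $16m$ such scouts. The answer is then computed by a decision tree of depth at most $17m$.

### Scenario #1 with Groups of Scouts

Let $w=\lceil\log m\rceil+7$, and let $f$ be the disjunction of $2^w$ conjunctions of $w$ bits each, on disjoint sets of variables. A bit can affect $f$ only if the other bits of its group are ones. Hence $\sum_iH(f\mid X^{\bar i})\le2w$, and

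$$D+D^*\le\lambda(1+2w)\le19\lambda\log m.$$

Strengthen the decision tree so that each query reveals a whole group and exactly $17m$ groups are revealed. Since $2^w\ge128m$, all revealed conjunctions are false with probability at least $111/128$. Given any such outcome, the probability that $f=0$ is

$$(1-2^{-w})^{2^w-17m}\in[1/3,\ 1/2].$$

The tree therefore errs with probability at least $111/384>1/4$, and the loss is at least $\lambda/4$. Taking $\lambda=1$ proves Proposition 2(a).

### Scenario #2 with a Chain of Referrals

Let $d=r+1$ and $n=4m(16+rd)$. Layer 0 contains one scout $u_0$, and each of the layers $1,\dots,d$ contains $n$ scouts. A scout in a layer $j<d$ holds a uniform pointer into layer $j+1$. A scout in layer $d$ holds a fair bit. The value $f$ is the bit reached by following the pointers from $u_0$.

Whether scout $i$ lies on this path is determined by $X^{\bar i}$. If it does not, $X^{\bar i}$ also determines $f$. Hence $\sum_iH(f\mid X^{\bar i})\le d+1$, and

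$$D+D^*\le\lambda(r+3)\le4\lambda r.$$

We generate the input by planting a path. Independently draw a uniform background input, a uniform scout $u_j$ in each layer $j\ge1$, and a fair bit $\beta$. The *planted value* of $u_j$ is a pointer to $u_{j+1}$ if $j<d$, and is $\beta$ if $j=d$.

Let $X_k$ be the background with the values of $u_0,\dots,u_k$ replaced by their planted values. Then $X_d$ is uniformly distributed and $f(X_d)=\beta$, while $X_{d-1}$ is independent of $\beta$.

For $1\le k\le r$, let $V_k$ be the set polled in round $k$ on input $X_{k-1}$. It has at most $m$ elements and depends only on the background and on $u_1,\dots,u_k$. We exclude two events.

- Some $u_j$ with $j\ge1$ would send a request under its background value or its planted value. This has probability at most $2\mu/n\le16m/n$.
- Some $u_j$ lies in a set $V_k$ with $k<j$. This has probability at most $rdm/n$.

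Together these events have probability at most $1/4$. Outside them, we show by induction on $k$ that the scheduler's transcripts on $X_k,\dots,X_d$ agree through round $k$.

For $k=0$, the inputs differ only at scouts that send no request. If the claim holds for $k-1$, then the scheduler polls $V_k$ in round $k$ on all of $X_{k-1},\dots,X_d$. The inputs $X_k,\dots,X_d$ agree on $V_k$, so the claim holds for $k$.

For $k=r=d-1$, it follows that the robot gives the same answer on $X_d$ as on $X_{d-1}$. The latter answer is independent of $\beta$. The error probability is thus at least $1/2-1/4=1/4$, and the loss is at least $\lambda/4$.

**Proof of Theorem 3.** Set $\lambda=\min\{1,\ \gamma/(19\min\{\log m,r\})\}$. Use Scenario #1 if $\log m\le r$, and Scenario #2 otherwise. In both cases the cost is at most $\gamma$ and the loss is at least $\lambda/4$. ∎

### Scenario #3 with Many Listeners

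One scout draws a private fair bit, and each of $2m+1$ robots must answer with that bit at step 1. The coalition again consists of dummy agents. Only the scout contributes to $D^*$, so $D^*=1$.

Fix the randomness of a protocol, and suppose that it respects the budget for both values of the bit. Then some robot is contacted in neither execution and gives the same answer in both. So the protocol succeeds within budget for at most one value of the bit, and $v_{m,r}\le1/2$. This proves Proposition 2(b).

### Scenario #4 with a Randomized Decision

Use the common construction with $\lambda=1$, where $f$ is the majority of $n$ uniform signs and $n$ is odd. Let $\xi$ be $n^{-1/2}\sum_iX^i$, clipped to $[-1,1]$. Replace the action policy by one whose answer $A$ is $1$ with probability $\frac12+\frac\xi4$.

The total correlation is $I(A;X)\le1$. The probability of answering $1$ lies in $[1/4,3/4]$, and it changes by $O(n^{-1/2})$ when one sign is flipped. The binary entropy function has bounded second derivative on this interval. Hence $I(A;X^i\mid X^{\bar i})=O(1/n)$, and the sum over $i$ is $O(1)$.

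The policy succeeds with probability $\frac12+\frac14\mathbb E|\xi|$. By the central limit theorem, this tends to a constant greater than $1/2$.

A decision tree of depth $17m$ reveals a partial sum of absolute value at most $17m$, and the remaining signs stay uniform. It therefore agrees with the majority with probability at most $1/2+o(1)$ as $n\to\infty$. Thus $v_{m,r}\le1/2+o(1)$, which proves Proposition 2(c). ∎
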